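# Convergence of the Nelder-Mead method in every dimension under step-count conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Galántai showed that the Nelder-Mead simplices converge to a point if certain contraction and shrink steps outnumber all other steps by a large enough factor. His theorem requires a matrix norm, which he found numerically in dimensions $n\le 8$. We construct such a norm for every $n\ge2$ and show that its contraction constant is the smallest possible. We then prove convergence under a weaker counting condition. The remaining contractions need no compensation, a reflection is offset by $n-1$ favorable steps, and an expansion by $\frac32n^2\ln2+O(n)$. The last number is asymptotically optimal for the underlying matrix products. With a nonexplicit constant for expansions, $n-1$ can be lowered to $\lfloor n/2\rfloor$, which is optimal for continuous functions. For strictly convex polynomials with bounded level sets, the diameters tend to zero without any counting condition. Stationarity of limit points is not claimed.

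**Keywords** Nelder-Mead simplex method · Joint spectral radius · Extremal norm · Convergence

**Mathematics Subject Classification (2010)** MSC 65K10 · MSC 90C56

## 1 Introduction

We consider the Nelder-Mead method [13] for minimizing a function $f:\mathbb R^n\to\mathbb R$, in the standard version of [11]. Throughout the paper $n\ge2$ and the initial simplex $S^{(0)}$ is nondegenerate.

Let $S=[x_1,\dots,x_{n+1}]$ be ordered so that the values $f_i=f(x_i)$ are nondecreasing. Put
$$x_c=\frac1n\sum_{i=1}^nx_i,\qquad x(\alpha)=(1+\alpha)x_c-\alpha x_{n+1},\qquad f_r=f(x(1)).$$
One step executes the first applicable line of the following table.

| Step | Condition | Incoming vertex |
|---|---|---|
| Expansion | $f(x(2))<f_r<f_1$ | $x(2)$ |
| Reflection | $f_r<f_n$ | $x(1)$ |
| Outside contraction | $f(x(\frac12))\le f_r<f_{n+1}$ | $x(\frac12)$ |
| Inside contraction | $f(x(-\frac12))<f_{n+1}\le f_r$ | $x(-\frac12)$ |
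| Shrink | otherwise | every $x_i$ becomes $(x_1+x_i)/2$ |

After a shrink the vertices are sorted again. In the other cases $x_{n+1}$ is removed, the remaining vertices keep their relative order, and the incoming vertex takes the highest position compatible with its value. The simplex after $k$ steps is $S^{(k)}=[x^{(k)}_1,\dots,x^{(k)}_{n+1}]$.

We call a contraction *leading* if the incoming vertex takes position 1 or 2, and *trailing* otherwise. Among the first $k$ steps, let $t_1(k)$ count the leading contractions and shrinks, $t_r(k)$ the reflections and $t_e(k)$ the expansions. Let $t_2(k)=k-t_1(k)$.

In 1998 Lagarias, Reeds, Wright and Wright [11] studied strictly convex functions with bounded level sets. For $n=2$ they showed that the diameters tend to zero and the vertex values have a common limit. In the same year McKinnon [12] showed that the simplices may converge to a nonstationary point.

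In 1999 Kelley [9] obtained stationarity of accumulation points from a sufficient decrease hypothesis. In 2003 and 2006 Han, Neumann and Xu [7, 8] analyzed runs with a fixed best vertex and their slowing down as $n$ grows.

In 2012 Gao and Han [6] proved a descent property of expansions and contractions for uniformly convex functions. Also in 2012 Lagarias, Poonen and Wright [10] proved convergence to the minimizer for the method without expansions, when $n=2$ and $f$ is $C^2$ with positive definite Hessian and bounded level sets.

Our starting point is the work of Galántai [3]. He associates an $n\times n$ matrix $C(M)$ with each step $M$ (see Section 2), denotes the set of leading contractions and shrinks by $\mathcal W_1$, and makes the following hypothesis.

**Assumption (A).** Some induced norm satisfies $\|C(M)\|<1$ for all $M\in\mathcal W_1$.

Let $q<1$ bound these norms, let $Q$ bound the norms for the other steps, and let $\kappa$ be an integer with $q^{1-\kappa}\le Q\le q^{-\kappa}$. Theorem 9 of [3] says that if, for some $\mu\in(0,1)$,
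$$t_1(k)\ge\mu k+\kappa\, t_2(k)\qquad(k\ge k_0),\tag{1}$$
then all vertices converge to one point with speed $O(q^{\mu k})$. Assumption (A) is checked in [3] for $n\le8$, by numerical optimization when $n\geq2$. The approach is continued in [4, 5]. We know of no earlier proof of (A) for general $n$.

We improve this theorem in three ways.

- Assumption (A) holds for every $n$. The norm is explicit and its constant $q_n=1-\frac{2}{3n^2}+O(n^{-3})$ is optimal (Theorem 1).
- Condition (1) can be replaced by $t_1(k)\ge\mu k+(n-1)t_r(k)+\kappa_nt_e(k)$, where $\kappa_n=\frac32n^2\ln2+O(n)$ is explicit. The speed is $O(q_n^{\mu k})$. Trailing contractions may even be left out of the count $k$, in both the condition and the speed (Theorem 2).
- With other, nonexplicit values in place of $q_n$ and $\kappa_n$, the coefficient of $t_r$ can be lowered to $\lfloor n/2\rfloor$, and no further (Theorem 3).

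Section 2 describes how a step changes the variance of the vertices, and Section 3 constructs the norm. The examples of Section 4 give lower bounds for the constants. Section 5 proves the convergence theorems. Section 6 treats strictly convex polynomials with bounded level sets. For this class it answers Wright's question [14] whether the vertex values have a common limit.

The matrix form, the set $\mathcal W_1$ and the idea of counting steps come from [3].

## 2 The matrix form and the variance of a simplex

Let $e$ be the vector of ones and $e_1$ the first unit vector. Let $P_s$ be the permutation matrix that moves the last column to position $s$, and put
$$T(\alpha)=\begin{bmatrix}I_n&\frac{1+\alpha}ne\\0&-\alpha\end{bmatrix},\qquad T_{shr}=\tfrac12I_{n+1}+\tfrac12e_1e^T .$$
A step has the form $S\mapsto SM$, where $M=T(\alpha)P_s$ or $M=T_{shr}P$ with a permutation matrix $P$.

Thus a step acts on row vectors $y=(y_1,\dots,y_{n+1})$ by $y'=yM$. Every row vector lists the values of an affine function at the vertices of $S^{(0)}$. Its successive images list the values of that function at the vertices of $S^{(k)}$.

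Since $e^TM=e^T$, the differences $z_i=y_{i+1}-y_1$ $(1\le i\le n)$ transform linearly, $z'=zC(M)$. The matrix $C(M)$ is the block $C_i$ of [3, Lemma 6].

We use the classical Helmert contrasts $h_j$ and the sums of squares $V_j$:
$$\bar y_j=\frac1j\sum_{i=1}^jy_i,\qquad h_j=y_{j+1}-\bar y_j,\qquad V_j(y)=\sum_{i=1}^j(y_i-\bar y_j)^2,\qquad V=V_{n+1}.$$
The numbers $h_1,\dots,h_n$ are coordinates on the space of rows modulo constant rows, and
$$\bar y_{j+1}-\bar y_j=\frac{h_j}{j+1},\qquad V_1=0,\qquad V_{j+1}=V_j+\frac j{j+1}h_j^2.\tag{2}$$

**Lemma 1** *Let $y'=yT(\alpha)P_s$ and $g_j=\sum_{i=j}^{n-1}\frac{h_i}{i+1}-\alpha h_n$. For $1\le j\le n$,*
$$V_{j+1}(y')-V_{j+1}(y)=\begin{cases}0,&j<s-1,\\ \frac j{j+1}(g_j^2-h_j^2),&j\ge s-1.\end{cases}$$
*In particular,*
$$V(y')=V(y)-(1-\alpha^2)\frac n{n+1}h_n^2.\tag{3}$$
*Hence a reflection preserves $V$, a contraction does not increase it, and an expansion multiplies it by at most $4$. A shrink divides it by $4$.*

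*Proof* The incoming entry is $v=\bar y_n-\alpha h_n$, so $v-\bar y_j=g_j$ by (2). If $j+1<s$, the first $j+1$ entries do not change. Otherwise they become $y_1,\dots,y_j,v$ in some order, and $V_{j+1}(y')=V_j(y)+\frac j{j+1}g_j^2$. The case $j=n$ is (3). For expansions use $\frac n{n+1}h_n^2\le V(y)$. A shrink halves all differences. □

Let $\sigma(S)^2$ be the sum of $V$ over the rows of $S$. It is the sum of the squared Euclidean distances of the vertices from their mean, and also equals $\frac1{n+1}\sum_{i<j}\|x_i-x_j\|^2$. Therefore
$$\tfrac12\operatorname{diam}(S)^2\le\sigma(S)^2\le\tfrac n2\operatorname{diam}(S)^2.\tag{4}$$

## 3 An extremal norm for the transformation matrices

By (3), a contraction may leave $V$ unchanged. To obtain a strict decrease we reweight the terms $h_j^2$, using the left and right Perron vectors of $C(M_*)$, where $M_*=T(-\frac12)P_2$.

From now on $q=q_n$ is the positive solution of
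$$q^n=\frac12+\frac1{2n}\sum_{i=1}^{n-1}q^i,\qquad\text{equivalently}\qquad \frac{\tau^n}2+\frac1{2n}\sum_{i=1}^{n-1}\tau^i=1\quad(\tau=1/q).\tag{5}$$
The second form shows that $q$ is unique and $q<1$. The first gives $q^n>\frac12$. This equation was studied in [7, 8], and $q_2=(1+\sqrt{33})/8$ is the rate in McKinnon's example.

Define $a_1=1$, $a_{i+1}=qa_i-\frac1{2n}$ $(1\le i<n)$ and $A=\sum_{i=1}^na_i$. By (5), $qa_n=\frac12$. Put
$$y^*=(0,\tau,\dots,\tau^n),\qquad \ell(y)=\sum_{i=1}^na_iz_i .$$
The step $M_*$ acts by
$$z_1'=\frac{z_n}2+\frac1{2n}\sum_{i=1}^{n-1}z_i,\qquad z'_{i+1}=z_i\quad(1\le i<n),\tag{6}$$
and so
$$y^*M_*=qy^*,\qquad \ell(yM_*)=q\,\ell(y).\tag{7}$$
Let $h_j^*$ be the contrasts of $y^*$. For $1\le j\le n$ define
$$H_j=jh_j^*=j\tau^j-\sum_{i=1}^{j-1}\tau^i,\qquad L_j=(j+1)a_j+\sum_{i=j+1}^na_i,\qquad \gamma_j=\frac{L_j}{H_j},$$
and set $\gamma_0=\gamma_1/q^2$, $\gamma_{n+1}=0$. Since $z_i=h_i+\sum_{j<i}h_j/(j+1)$, we have
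$$\ell(y)=\sum_{j=1}^n\frac{L_j}{j+1}h_j.\tag{8}$$

**Lemma 2** *For $1\le j\le n$, the numbers $H_j$ are positive and increasing, and the numbers $L_j$ and $\gamma_j$ are positive and decreasing. Moreover,*
$$\frac2{n(3n+1)}\le1-q\le\frac2{n(3n-1)},\qquad \frac{\gamma_1}{\gamma_n}\le4q^2.\tag{9}$$

*Proof* From $a_n=\tau/2$ and $a_i=\tau(a_{i+1}+\frac1{2n})$ we get $a_n>\frac12$ and $a_i\ge a_{i+1}+\frac1{2n}$. The first assertion now follows from
$$H_1=\tau,\quad H_{j+1}-H_j=(j+1)\tau^j(\tau-1),\quad L_n=\tfrac{(n+1)\tau}2,\quad L_j-L_{j+1}=(j+1)(a_j-a_{j+1}).$$
We also get $1-\frac i{2n}\le a_i\le1-\frac{i-1}{2n}$, so $\frac{3n-1}4\le A\le\frac{3n+1}4$. Adding the relations for $qa_1,\dots,qa_n$ gives $1-q=1/(2nA)$. This proves the bounds on $1-q$.

By (5), $\sum_{i=1}^{n-1}\tau^i=n(2-\tau^n)$. Hence $H_n=2n(\tau^n-1)$ and
$$\frac{\tau^n-1}{\tau-1}=n+1-n(\tau^n-1).$$
As $1/(\tau-1)=2nA-1$, we obtain $\tau^n-1=(n+1)/(2nA+n-1)$. With $L_1=1+A$ this yields
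$$\frac{\gamma_1}{\gamma_n}=\frac{L_1H_n}{H_1L_n}=2q^2\,\frac{2nA+2n}{2nA+n-1}\le4q^2,$$
because $nA\ge1$. □

For $1\le l\le n$ define the quadratic forms
$$R_l=\sum_{j=l}^n\frac j{j+1}\gamma_jh_j^2,\qquad N_l=\frac1{\gamma_l}\sum_{j=l}^n(\gamma_j-\gamma_{j+1})V_{j+1},$$
and let $N_0=q^2N_1$. By (2),
$$N_l=V_l+\frac{R_l}{\gamma_l},\qquad N_{l-1}=V_l+\frac{R_l}{\gamma_{l-1}},\qquad N_n=V,\qquad \frac{\gamma_n}{\gamma_1}V\le N_1\le V.\tag{10}$$

**Lemma 3** *Let $1\le l\le n$. Every contraction satisfies $N_l(y')\le N_l(y)$. Every leading contraction satisfies $N_l(y')\le N_{l-1}(y)$.*

*Proof* Consider $T(\alpha)P_s$ with $\alpha=\pm\frac12$, and put
$$R_l'=\sum_{j=l}^n\frac j{j+1}\left[\gamma_{j+1}h_j^2+(\gamma_j-\gamma_{j+1})g_j^2\right].$$
Lemma 1 gives
$$N_l(y')=N_l(y)+\frac{R'_{l'}-R_{l'}}{\gamma_l},\qquad l'=\max(l,s-1).\tag{11}$$
For a leading contraction $l'=l$. By (10), both assertions will therefore follow from
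$$R_l'\le\frac{\gamma_l}{\gamma_{l-1}}R_l\qquad(1\le l\le n).\tag{12}$$

Let $b_i=1/(i+1)$ for $i<n$ and $b_n=\frac12$. Define
$$g_j^*=\sum_{i=j}^nb_ih_i^*>0,\qquad K_i=\sum_{j=1}^i\frac j{j+1}(\gamma_j-\gamma_{j+1})g_j^*\ge0,\qquad K_0=0.$$
Write $R_1(\cdot,\cdot)$ for the symmetric bilinear form of $R_1$. By (8), $R_1(y^*,y)=\ell(y)$. Hence (7) gives $R_1(y^*M_*,yM_*)=q^2\ell(y)$. On the other hand, (11) shows that $R_1(yM_*)$ is the form $R_1'$ with $\alpha=-\frac12$, in which $g_j=\sum_{i\ge j}b_ih_i$. Polarizing this form and comparing the coefficients of $h_i$, we find
$$\frac{\gamma_{i+1}H_i}{i+1}+b_iK_i=\frac{q^2L_i}{i+1}\qquad(1\le i\le n).\tag{13}$$

We now argue as in the Schur test. For either sign of $\alpha$, the Cauchy-Schwarz inequality gives
$$g_j^2\le\Big(\sum_{i=j}^nb_i|h_i|\Big)^2\le g_j^*\sum_{i=j}^nb_i\frac{h_i^2}{h_i^*}.$$
Using (13) and $b_i\ge1/(i+1)$, we obtain
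$$R_l'\le\sum_{i=l}^n\frac{h_i^2}{h_i^*}\left[\frac{\gamma_{i+1}H_i}{i+1}+b_i(K_i-K_{l-1})\right]\le\sum_{i=l}^n\frac i{i+1}\gamma_ih_i^2\left[q^2-\frac{K_{l-1}}{L_i}\right].$$
For $l=1$ the last bracket is $q^2=\gamma_1/\gamma_0$. For $l\ge2$ it is at most $q^2-K_{l-1}/L_{l-1}$, since $L_i\le L_{l-1}$. By (13) with $i=l-1<n$, this number equals $\gamma_l/\gamma_{l-1}$. Thus (12) holds. □

**Theorem 1** *For every $n\ge2$ there is an induced matrix norm with $\|C(M)\|\le q_n$ for all $M\in\mathcal W_1$ and $\|C(M)\|\le1$ for all trailing contractions. In particular, Assumption (A) holds. No induced norm gives a smaller constant on $\mathcal W_1$, and the joint spectral radius of $\{C(M):M\in\mathcal W_1\}$ equals $q_n$.*

*Proof* The form $N_1$ is positive definite in $z$, so $N_1(y)=\|zX\|_2^2$ for a nonsingular matrix $X$. The norm $\|C\|=\|X^{-1}CX\|_2$ is induced, and $\|C(M)\|^2$ is the supremum of $N_1(yM)/N_1(y)$ over nonconstant $y$. Lemma 3 with $l=1$ gives the bounds for contractions. For a shrink, (9) and (10) give
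$$N_1(y')\le V(y')=\tfrac14V(y)\le\frac{\gamma_1}{4\gamma_n}N_1(y)\le q^2N_1(y).$$
The lower bounds hold because $q$ is an eigenvalue of $C(M_*)$, by (7). □

## 4 Examples of slow convergence and failure

Our examples are periodic sequences of steps. The next lemma turns such sequences into runs of the method. Its divisibility argument is modeled on the proof that chains of regular tetrahedra never close, a result of Świerczkowski, Dekker and Mason (see [1]).

**Lemma 4** *Let $n\ge3$ and $W=M_1\cdots M_d$. Suppose that each factor is $T(1)P_s$ with $2\le s\le n$ or $T(-\frac12)P_s$ with $s\le n$, that some factor is a leading contraction, and that the powers of $W$ converge. Then for every nondegenerate $S^{(0)}$ there is a continuous $f$ on which the method repeats $M_1,\dots,M_d$ forever.*

*Proof* Carry out the steps formally. At step $k$ let $w_k$ be the removed vertex, $r_k$ the point $x(1)$ and $v_k$ the incoming vertex. Call $r_k$ *rejected* if step $k$ is a contraction. In that case $r_k\ne v_k$.

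All these points have rational barycentric coordinates with respect to $S^{(0)}$. As $n\ge3$, there is a prime $p$ with $|2/n|_p>1$. Let $\|u\|_p$ be the largest $p$-adic absolute value of the barycentric coordinates of $u$. The initial vertices have norm 1. Reading $\|v_0\|_p$ as 1, we claim that
$$\|v_{k-1}\|_p<\|r_k\|_p\le\|v_k\|_p .$$
For $k=1$ this follows from the coordinates of $x(1)$ and $x(-\frac12)$. For $k>1$, the vertex $v_{k-1}$ is among the first $n$ vertices, and by induction its norm exceeds that of all the others. Hence $x(1)$ and $x(-\frac12)$ have norms $|2/n|_p\|v_{k-1}\|_p$ and $|1/(2n)|_p\|v_{k-1}\|_p$, which proves the claim. So the initial vertices, the $v_k$ and the rejected $r_k$ are pairwise distinct.

Let $E$ consist of the $w_k$ and the rejected $r_k$. The affine map $G$ taking $S^{(0)}$ to $S^{(d)}$ sends $w_k$ to $w_{k+d}$ and $r_k$ to $r_{k+d}$, and its iterates converge pointwise. Thus $E$ is a finite union of convergent orbits, and $G$ fixes every accumulation point of $E$. It fixes no point of $E$. Hence $E$ contains none of its accumulation points.

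Set $f(w_k)=1/k$, and $f(r_k)=1/k$ if $r_k$ is rejected. Set $f=0$ at the accumulation points of $E$ and at any vertex that is never removed. There is at most one such vertex, because leading contractions recur. This function is continuous on a closed set, and we extend it to $\mathbb R^n$ by Tietze's theorem. Vertices leave from the last position and keep their relative order, so $f$ increases strictly along every $S^{(k)}$. At a prescribed reflection $f_1<f_r<f_n$. At a prescribed contraction $f(v_k)<f_{n+1}=f_r$. The method therefore takes the prescribed steps. □

*Example 1 (the rate $q_n$ is attained)* Repeat $M_*$. Then $t_1(k)=k$, and (7) shows that $\operatorname{diam}(S^{(k)})$ is at least a positive constant times $q_n^k$. The powers of $M_*$ converge, since $y_1$ is fixed and $C(M_*)^k\to0$. So this run occurs for a continuous function, by Lemma 4 if $n\ge3$ and by [12] if $n=2$.

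*Example 2 (one reflection can cancel $\lfloor n/2\rfloor$ leading contractions)* Let $m=\lfloor n/2\rfloor$ and
$$W=T(1)P_{n-m+1}\left[T(-\tfrac12)P_{n-2m+1}\right]^m .$$
The $m$ contractions are leading. For even $n$ let
$$y=(\underbrace{1,\dots,1}_{m},\underbrace{-1,\dots,-1}_{m},n+1),$$
and for odd $n$ put an additional 0 in front. The reflection inserts $-(n+1)$ between the two blocks, and the mean becomes $-1$. Each contraction then reproduces an entry $-1$ and moves it ahead of the ones. Thus $yW=-y$. When $W$ is repeated, the diameters do not tend to zero, although $t_1(k)=m\,t_r(k)+O(1)$ and $t_e(k)=0$.

We check that the powers of $W^2$ converge. On rows modulo constants, with the Euclidean norm $\sqrt V$, the map $W^2$ has norm at most 1. Suppose that it preserves the norm of a row $u$ with mean 0 and last entry $\delta$. By (3), each contraction then removes an entry equal to the current mean, and only permutes the entries. The first reflection changes the mean to $-2\delta/n$, and the second restores it. So the second block of $u$ has entries $-2\delta/n$ and the first block has entries 0. At most one entry remains, and the zero sum determines it.

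Hence only the multiples of $y$, modulo constants, keep their norm. A linear map of norm at most 1 that fixes $y$ leaves its orthogonal complement invariant, and there $W^2$ has norm less than 1. So $W^2$ has the two fixed rows $y$ and $e^T$, and $n-1$ eigenvalues in the open unit disk. Its powers converge, and Lemma 4 gives a continuous $f$ for $n\ge3$.

For $n=2$ start from the vertices $(1,-1)$, $(-1,2)$, $(3,2)$. The set $E$ consists of the forward orbits of $(3,2)$, $(-1,2)$ and $(-1,-4)$ under $(\xi,\eta)\mapsto(-\xi,-\eta/2)$. These orbits are disjoint and accumulate only on the line $\eta=0$. The last paragraph of the proof of Lemma 4 applies.

*Example 3 (one expansion can cancel about $\frac32n^2\ln2$ leading contractions)* This example concerns matrix products only. By (9),
$$\Lambda_n:=\frac{\ln2}{\ln(1/q_n)}=\tfrac32n^2\ln2+O(n).\tag{14}$$
Let $J=\lfloor\Lambda_n\rfloor-1$ and $W=M_*^{J-n}\,[T(-\frac12)P_1]^n\,T(2)P_1$. We show that the powers of $W$ are unbounded for all large $n$.

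The entry $y_1$ survives the $J$ contractions and is removed by the expansion. During the contractions, the differences between the other entries and $y_1$ follow (6). Hence $C(W)=-C(M_*)^JD$, where $(zD)_i=3\bar z-z_i$ and $\bar z$ is the mean of $z$.

Put $\lambda(z)=\sum a_iz_i/A$. Let $z^\circ$ be the multiple of $(\tau,\dots,\tau^n)$ with $\lambda(z^\circ)=1$. Its entries lie in $[\frac12,2]$, so $\|z^\circ D\|_\infty\le8$. Since $a_i$ decreases and $z_i^\circ$ increases, Chebyshev's sum inequality shows that the mean of $z^\circ$ is at least 1. Thus $\lambda(z^\circ D)\ge2$.

The map $z\mapsto\tau zC(M_*)$ preserves $\lambda$. It shifts the ratios $z_i/z_i^\circ$ and inserts a convex combination of them, in which all weights are at least $\frac1{2n}$ and the outgoing ratio has weight at least $\frac12$. After $n$ steps each ratio is therefore a convex combination of the initial ones with all weights at least $\frac1{4n}$. As in Doeblin's argument, the range of the ratios shrinks by a factor of at most $\frac34$ every $n$ steps. Initially this range has length at most $4\|z\|_\infty$, and it always contains $\lambda(z)$. Consequently $z^+=\tau^JzC(M_*)^JD$ satisfies
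$$\|z^+-\lambda(z)z^\circ D\|_\infty\le\varepsilon\|z\|_\infty,\qquad \varepsilon=32(3/4)^{\lfloor J/n\rfloor}.$$
If $\|z\|_\infty\le5\lambda(z)$ and $\varepsilon\le\frac1{15}$, then
$$\lambda(z^+)\ge(2-5\varepsilon)\lambda(z),\qquad \|z^+\|_\infty\le(8+5\varepsilon)\lambda(z)\le5\lambda(z^+).$$
Starting from $z^\circ$, each application of $-C(W)$ thus multiplies $\lambda$ by at least $q^J(2-5\varepsilon)\ge\tau(1-\frac52\varepsilon)$. This exceeds 1 for large $n$ by (9), because $\varepsilon$ decays exponentially in $n$.

It follows that for large $n$ no choice of norm can give $\kappa<\lfloor\Lambda_n\rfloor-1$ in (1).

## 5 The convergence of the simplex sequence

We measure progress by $V$, which reflections preserve. The forms $N_l$ are used only within runs of consecutive contractions.

### 5.1 A lemma on products of contractions

**Lemma 5** *If $B$ is a product of contractions, $c\ge0$ of which are leading, then $V(yB)\le q^{2(c-n+1)}V(y)$.*

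*Proof* For $c\le n-1$ this follows from Lemma 1. Otherwise start from $V(yB)=N_n(yB)$ and apply Lemma 3 to the factors from last to first. Trailing contractions leave the index of $N_l$ unchanged. The last $n-1$ leading contractions lower it from $n$ to 1. Each remaining leading contraction contributes a factor $q^2$. Finally, $N_1(y)\le V(y)$. □

### 5.2 The convergence theorem

**Theorem 2** *Let $n\ge2$, let $S^{(0)}$ be nondegenerate, and put*
$$\kappa_n=n-1+\Lambda_n,\qquad \Phi(k)=t_1(k)-(n-1)t_r(k)-\kappa_nt_e(k).$$

*(i) For every $f$ and every $k$,*
$$\operatorname{diam}(S^{(k)})\le2\sqrt n\;q_n^{\Phi(k)}\operatorname{diam}(S^{(0)}).$$

*(ii) Let $\nu$ be one of the two functions $\nu(k)=k$ and $\nu(k)=t_1(k)+t_r(k)+t_e(k)$. Suppose that $\nu(k)\to\infty$ and that $\Phi(k)\ge\mu\nu(k)$ for some $\mu>0$ and all $k\ge k_0$. Then there is a point $\hat x$ such that*
$$\|x_j^{(k)}-\hat x\|=O\big(q_n^{\mu\nu(k)}\big)\qquad(j=1,\dots,n+1).$$
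*If $f$ is continuous at $\hat x$, all vertex values converge to $f(\hat x)$.*

*Proof* (i) Let $t_s$ be the number of shrinks among the first $k$ steps, and omit the argument $k$. The contractions form $t_s+t_r+t_e+1$ runs, some possibly empty, and $t_1-t_s$ of them are leading. Lemmas 1 and 5, applied to each row, give
$$\sigma(S^{(k)})\le2^{t_e-t_s}\,q^{\,t_1-t_s-(n-1)(t_s+t_r+t_e+1)}\,\sigma(S^{(0)}).$$
Now $2=q^{-\Lambda_n}$ and $\frac12<q^n$. Hence the factor on the right is at most $q^{\Phi(k)-(n-1)}\le2q^{\Phi(k)}$. Apply (4).

(ii) A trailing contraction does not move the best vertex. Any other step increases $\nu$ by one and keeps the old best vertex in the simplex. If step $i$ is of this kind, then
$$\|x_1^{(i)}-x_1^{(i-1)}\|\le\operatorname{diam}(S^{(i)})=O(q^{\mu\nu(i)}).$$
Summing a geometric series gives $\sum_{i>k}\|x_1^{(i)}-x_1^{(i-1)}\|=O(q^{\mu\nu(k)})$. So $x_1^{(k)}$ converges at the stated rate, and by (i) the other vertices do too. □

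**Corollary 1** *If a run has only finitely many reflections and expansions, then its vertices converge to a common point if and only if $t_1(k)\to\infty$.*

*Proof* If $t_1(k)\to\infty$, use the second choice of $\nu$ and $\mu=\frac12$. Otherwise all late steps are trailing contractions, and the two distinct vertices $x_1,x_2$ stay fixed. □

Example 1 shows that $q_n$ cannot be decreased. For large $n$, Example 3 shows that $\kappa_n$ is within $n+1$ of the best constant for matrix products.

From (9) and $\ln(1/q)\ge2(1-q)/(1+q)$ we get $\kappa_n\le n-1+\frac{\ln2}2(3n^2+n-1)$. The table compares our constants with those of [3, Section 6], where $\kappa'$ refers to runs without expansion operations.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\kappa$ in [3] | 6 | 14 | 24 | 38 | 68 | 98 | 133 |
| upper bound for $\kappa_n$ | 5.6 | 12.1 | 20.7 | 31.4 | 44.2 | 59.1 | 76.0 |
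| $\kappa'$ in [3] | 2 | 5 | 8 | 13 | 27 | 39 | 56 |
| $n-1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

Thus condition (1), with the constants computed in [3], implies the hypothesis of Theorem 2(ii).

### 5.3 The optimal coefficient for reflections

Give each entry of a row a label, which passes to the entry that replaces it. A step *uses* the label of the entry it replaces. The *deviation* of a label is its entry minus the mean of the row. In this subsection $m=\lfloor n/2\rfloor$, and implied constants depend only on $n$.

**Lemma 6** *Suppose that a finite sequence of contractions decreases $V$ by at most $\varepsilon^2$. Then every label it uses has deviation $O(\varepsilon)$ both at the start and at the end.*

*Proof* At each step the removed entry has deviation $\frac n{n+1}h_n$. After the step the incoming entry has deviation $-\alpha\frac n{n+1}h_n$. By (3), both are at most $2\varepsilon$ in absolute value.

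Suppose first that at most $n$ labels are used. Let $I$ be the smallest interval containing all the successive means. Every removed or incoming entry lies within $2\varepsilon$ of $I$. Take two times at which the mean is at the two ends of $I$. Between these times, the entry of a used label has net change at most $|I|+4\varepsilon$, and the other entries do not change. Hence $(n+1)|I|\le n(|I|+4\varepsilon)$, so $|I|\le4n\varepsilon$. The deviations in question are at most $|I|+2\varepsilon$.

If all labels are used, apply this to an initial part that uses exactly $n$ of them. Deviations sum to zero, so all initial deviations are $O(\varepsilon)$. Since $V$ does not increase, so are the final ones. □

**Lemma 7** *There is a number $\beta\in[\frac12,1)$, depending only on $n$, with the following property. If $B$ is a product of contractions and at most one reflection, and contains $2m+1$ leading contractions, then $V(yB)\le\beta^2V(y)$.*

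*Proof* Note that $2m+1\ge n$. By Lemmas 1 and 5 we may assume that there is a reflection, with fewer than $n$ leading contractions on each side of it.

A surviving entry never moves to a lower position. If its position is at least 2, it moves to the next position at each leading contraction. So a part of $B$ with at least $c$ leading contractions, where $c\le n$, uses at least $c$ labels. Let $U_1$ and $U_2$ be the sets of labels used before and after the reflection, and let $i_0$ be the reflected label. Then
$$|U_1|+|U_2|\ge2m+1,\qquad |U_1\cup U_2\cup\{i_0\}|\ge n.\tag{15}$$

Let $d_i$ and $d_i'$ be the deviations just before and just after the reflection. They satisfy
$$\sum_id_i=0,\qquad d'_{i_0}=-d_{i_0},\qquad d_i'=d_i+\tfrac2nd_{i_0}\quad(i\ne i_0).$$
We claim that the linear conditions $d_i=0$ $(i\in U_1)$ and $d_i'=0$ $(i\in U_2)$ force $d=0$. If $d_{i_0}=0$, this follows from the second inequality in (15). If $d_{i_0}\ne0$, the sets $U_1$, $U_2$ and $\{i_0\}$ are pairwise disjoint. The first inequality then shows that $n=2m+1$ and that these sets contain all labels. Therefore $0=\sum_id_i=(1-2|U_2|/n)\,d_{i_0}$, which is impossible for odd $n$.

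Now put $\varepsilon^2=V(y)-V(yB)$. By Lemma 6 these linear conditions hold up to $O(\varepsilon)$. There are only finitely many triples $(U_1,U_2,i_0)$, so $\sum_id_i^2\le\Gamma\varepsilon^2$ with $\Gamma$ depending only on $n$. Since $V(yB)\le\sum_id_i^2$, we get $V(yB)\le\frac\Gamma{1+\Gamma}V(y)$. □

**Theorem 3** *For every $n\ge2$ there are constants $\theta_n\in(0,1)$ and $\kappa_n^*$ such that both parts of Theorem 2 hold with $\theta_n$ in place of $q_n$ and*
$$\Psi(k)=t_1(k)-\lfloor n/2\rfloor\,t_r(k)-\kappa_n^*\,t_e(k)$$
*in place of $\Phi(k)$. The convergence assertion is false if $\lfloor n/2\rfloor$ is replaced by a smaller number, even for continuous $f$ and runs without expansions.*

*Proof* Number the $c=t_1-t_s$ leading contractions among the first $k$ steps. For $1\le i\le c-2m$, let window $i$ consist of all steps from leading contraction $i$ to leading contraction $i+2m$. Call a window *good* if it contains no shrink, no expansion and at most one reflection.

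A step that is not a leading contraction lies in at most $2m$ windows. In particular, at most $mt_r$ windows contain two or more reflections. The number $g$ of good windows therefore satisfies
$$g\ge c-2m-mt_r-2m(t_s+t_e).$$
Distinct windows whose numbers are congruent modulo $2m+1$ are disjoint. So there are at least $g/(2m+1)$ disjoint good windows. With $\theta=\theta_n=\beta^{1/(2m+1)}$, Lemmas 1 and 7 give
$$\sigma(S^{(k)})\le2^{t_e-t_s}\theta^g\sigma(S^{(0)}).$$
Put $\kappa_n^*=2m+\ln2/\ln(1/\theta)$. Since $\frac12\le\theta^{2m+1}$, the factor on the right is at most $\theta^{\Psi(k)-2m}\le2\theta^{\Psi(k)}$. This proves (i), and (ii) follows as before.

With any smaller coefficient, the run of Example 2 satisfies the hypothesis of (ii) for some $\mu>0$. Its diameters do not tend to zero. □

## 6 The case of strictly convex polynomials

For one class of functions, two consequences of Theorem 2(ii) hold with no condition on the steps. The class contains all quadratics with positive definite Hessian.

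**Theorem 4** *Let $n\ge2$, let $f$ be a strictly convex polynomial with bounded level sets, and let $S^{(0)}$ be nondegenerate. Then $\operatorname{diam}(S^{(k)})\to0$, and the $n+1$ vertex values converge to a common limit.*

*Proof* No shrink occurs for a strictly convex function [11, Lemma 3.5]. So the simplices stay in a compact level set. The sum of the vertex values decreases strictly, and its decrements tend to zero.

*Step 1: infinitely many steps are not reflections.* Suppose the contrary. Discard an initial part of the run and change variables affinely so that the first simplex is regular. Every step is then a mirror reflection in a facet. Label the vertices as in Section 5.3.

Birkhoff's theorem states that a continuous self-map of a nonempty compact metric space has a recurrent point [2, Chapter 1]. Apply it to the shift on the orbit closure of the sequence of used labels. We get a sequence $\omega$ such that every prefix of $\omega$ occurs in the run and occurs infinitely often in $\omega$.

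Starting from the first simplex $\Sigma_0$, perform the reflections listed in $\omega$. This gives labeled simplices $\Sigma_k=G_k\Sigma_0$, where the $G_k$ are isometries. Each initial part of this chain is congruent to a part of the run. Hence the chain is bounded, and the maps $G_k^{\pm1}$ lie in a compact set.

On the space $\mathcal P$ of polynomials of degree at most $\deg f$, define the linear functionals
$$\psi_k(u)=\sum_{x\in\Sigma_{k-1}}u(x)-\sum_{x\in\Sigma_k}u(x)\qquad(k\ge1),$$
where the sums run over vertices. Let $Z$ be their common kernel. Choose $J\ge1$ so that $Z$ is already the common kernel of $\psi_1,\dots,\psi_J$. Then $\|u\|=\sum_{j\le J}|\psi_j(u)|$ is a norm on $\mathcal P/Z$. The sums $\psi_1+\dots+\psi_K$ vanish on $Z$, and they are uniformly bounded because they telescope. So there is a constant $\Gamma$ with
$$|\psi_1(u)+\dots+\psi_K(u)|\le\Gamma\|u\|\qquad(K\ge1).\tag{16}$$

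If the prefix of length $J$ reappears after $k$ steps, then $\psi_{k+j}(u)=\psi_j(u\circ G_k)$ for $j\le J$. The invertible map $u\mapsto u\circ G_k$ therefore sends $Z$ into $Z$, and hence onto $Z$. Its inverse on $\mathcal P/Z$ is bounded uniformly in such $k$. Thus
$$\sum_{j=1}^J|\psi_{k+j}(u)|\ge\delta\|u\|\tag{17}$$
for all such $k$, with a fixed $\delta>0$.

Choose $K$ so that the first $K$ terms of $\omega$ contain more than $\Gamma/\delta$ disjoint copies of this prefix. Let $G$ be an isometry taking $\Sigma_0,\dots,\Sigma_K$ onto a part of the run, and put $u=f\circ G$. Then $\psi_j(u)>0$ for all $j\le K$. In particular $\|u\|>0$, and (17) contradicts (16).

*Step 2: the diameters tend to zero along the simplices to which a contraction or an expansion is applied.* This is a qualitative form of the descent property of Gao and Han [6]. If it fails, some subsequence of these simplices, all with the same step parameter $\alpha\ne1$, converges to a limit $[x_1,\dots,x_{n+1}]$ of positive diameter.

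For this limit put $\varphi(t)=f(x(t))$. Then $f(x_i)\le f(x_{n+1})=\varphi(-1)$ for all $i$. Also $\varphi(\alpha)=\varphi(-1)$, because the decrements tend to zero. If $x_c=x_{n+1}$, strict convexity would force all vertices to coincide. So $x_c\ne x_{n+1}$ and $\varphi$ is strictly convex. It follows that $\varphi<\varphi(-1)$ on $(-1,\alpha)$ and $\varphi>\varphi(-1)$ on $(\alpha,\infty)$.

For $\alpha=-\frac12$ this contradicts $\varphi(0)\le\varphi(-1)$, which holds by convexity. For $\alpha=\frac12$ and $\alpha=2$ it contradicts the limits of the step conditions, namely $\varphi(1)\le\varphi(-1)$ and $\varphi(2)\le\varphi(1)$.

*Step 3: conclusion.* Reflections preserve $\sigma$. By Step 1, every $\sigma(S^{(k)})$ equals the value of $\sigma$ at the next simplex considered in Step 2. Hence $\sigma(S^{(k)})\to0$, and (4) applies. The best value converges monotonically, and uniform continuity on the level set gives the same limit for the other values. □

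## 7 Summary

We constructed an extremal norm for the leading contractions and shrinks in every dimension $n\ge2$, which removes Assumption (A) from Theorem 9 of [3]. Combining it with the variance of the vertices gave convergence under a weaker counting condition. The rate $q_n$ is optimal, and the coefficient of expansions is asymptotically optimal for matrix products. A second argument determined the optimal coefficient $\lfloor n/2\rfloor$ of reflections. For $n\ge3$ we have not decided whether it can be used together with $\kappa_n$.

As in [3], the counting conditions are hypotheses on the run, and the limit need not be stationary [12]. Theorem 4 needs no counting condition, but it does not assert that the vertices converge to a point.
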